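\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage{amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem*{question*}{Question}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ct}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\title[The resolution limit of multi-target detection]{The resolution limit of multi-target detection with rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Multi-target detection, autocorrelation analysis, super-resolution,
Fourier--Bessel basis, sums of two squares.}

\begin{document}

\begin{abstract}
We study the estimation of an image on a disc from a noisy measurement
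containing many well-separated copies of it. Each copy is rotated by a
uniformly random angle, point-sampled on a square grid with $n$ pixels per
radius, and placed at an unknown grid location. The image is band-limited in
the Dirichlet eigenfunctions of the disc, and we ask how large the band-limit
can be. For all sufficiently large $n$ we find a sharp threshold. It is an
explicit zero of the Bessel function $J_1$, asymptotic to
$\pi\kappa n^2/\sqrt{2\log n}$, where $\kappa$ is the Landau--Ramanujan
constant. Below the threshold, the third-order autocorrelation determines a
generic image up to rotation. At and above it, no image is identifiable, even
without noise and with known rotations and locations. Thus copies with about
$\pi n^2$ pixels determine on the order of $n^4/\log n$ coefficients. The
results concern identifiability and estimation at fixed $n$; we do not bound
the conditioning or give an efficient algorithm.
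\end{abstract}

\maketitle

\section{Introduction} \label{intro}

Let $f$ be a real image supported on the unit disc. Identify $\mathbb{R}^2$
with $\CC$, fix a positive integer $n$, and write
$F_\phi(x)=f(e^{i\phi}x/n)$, $x\in\ZZ^2$, for the samples of a rotated copy of
$f$. In the model of multi-target detection (MTD) with rotations of Bendory,
Lan, Marshall, Rukshin and Singer~\cite{BLMRS}, one observes
\begin{equation} \label{Meq}
M(x)=\sum_{j=1}^p F_{\phi_j}(x-x_j)+\varepsilon(x),
\qquad x\in\{1,\ldots,m\}^2 .
\end{equation}
The angles $\phi_j$ are independent and uniform. The unknown locations
$x_j\in\{n+1,\ldots,m-n\}^2$ are at least $4n$ apart, and their density
$\gamma=pn^2/m^2$ is fixed. The noise $\varepsilon$ is white Gaussian with
variance $\sigma^2$. The image lies in the space $\cB_\lambda$ of real
combinations of Dirichlet eigenfunctions of the disc with eigenvalue at most
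$\lambda^2$. As $m\to\infty$, the measurement reveals the rotationally averaged
third-order autocorrelation
\begin{equation} \label{Seq}
S_f(y,z)=\frac1{2\pi}\int_0^{2\pi}\sum_{x\in\ZZ^2}
F_\phi(x)F_\phi(x+y)F_\phi(x+z)\,d\phi,\qquad y,z\in\ZZ^2,
\end{equation}
and the experiments in~\cite{BLMRS} recover $f$ from $S_f$.

The model has two resolution parameters, $n$ and $\lambda$. They are usually
tied by the Nyquist criterion $\lambda\le\pi n$~\cite{ZS}, and~\cite{BLMRS}
assumes when counting operations that there are no more eigenfunctions than
pixels. However, in~\eqref{Meq} the rotation is continuous and precedes the
sampling, so nothing forces this relation. This leads to the following
question.

\begin{question*}
For a given grid, how large can $\lambda$ be if a generic $f\in\cB_\lambda$ is
to be determined by the measurement? How much of this resolution is lost by
keeping only the third-order autocorrelation?
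\end{question*}

We answer both parts for all sufficiently large $n$. Let $L$ be the number of
integers in $[1,n^2-1]$ that are sums of two squares, and let $\Lambda_n$ be
the $(L+1)$-st positive zero of $J_1$. Then
\begin{equation} \label{asym}
\Lambda_n\sim\frac{\pi\kappa\,n^2}{\sqrt{2\log n}},\qquad \kappa=0.7642\ldots,
\end{equation}
where $\kappa$ is the Landau--Ramanujan constant. Theorem~\ref{main} shows that
$S_f$ determines a generic $f\in\cB_\lambda$ up to rotation for every
$\lambda<\Lambda_n$. For $\lambda\ge\Lambda_n$ no image is determined, even by
noiseless copies with known rotations and locations. So nothing is lost.
Just below the threshold,
\begin{equation} \label{dimeq}
\dim\cB_\lambda\sim\frac{\pi^2\kappa^2}{8}\,\frac{n^4}{\log n},
\end{equation}
which is the square of the number of pixels in a copy, up to a logarithm. For
fixed large $n$, fixed $\lambda<\Lambda_n$, generic $f$, and known $p$, $\sigma$ and a
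bound on $\|f\|$, we deduce an estimator with mean squared error
$O((1+\sigma^6)/m^2)$. Section~\ref{sec:known} treats the simpler problem with
known rotations and locations, which explains the value of $\Lambda_n$.

\section{Motivation and related work}

\subsection{Motivation}
The MTD model abstracts the reconstruction of molecules that are too small to
be located in a cryo-electron micrograph~\cite{BBLLS}. Autocorrelation analysis
avoids locating the particles, but it compresses the data drastically, and one
would like to know what this costs in resolution.

The grid has a double role here. The continuous analogue of $S_f$ depends only
on the shape of a triangle, that is, on three variables. On a grid this
symmetry is broken, and $S_f$ has on the order of $n^4$ distinct entries.
In~\cite{BLMRS} the discrepancy is treated as an error and averaged out. We
show that it carries information: by~\eqref{dimeq}, the number of recoverable
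coefficients is within a logarithmic factor of the number of entries.

\subsection{Related work}
Generic uniqueness for $S_f$ was posed as a problem by Marshall, Lan, Bendory
and Singer~\cite{MLBS}. The paper~\cite{BLMRS} proves a one-dimensional
analogue, and lists the planar case and super-resolution among its future
directions; further numerical evidence appears in~\cite{KB}. Balanov, Kreymer
and Bendory~\cite{BKB} give a lower bound of order $\sigma^6$ on the sample
complexity and conjecture a matching upper bound. The strongest published
guarantee that we know with both rotations and translations is due to Balanov,
Bendory and Edidin~\cite{BBE}. In a continuous model, under a non-vanishing
condition at the boundary, they extract rotational moments of order $d$ from
autocorrelations of order $d+2$. For planar images this uses order five and
gives the exponent $\sigma^{10}$. Recent third-order guarantees concern
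translations without rotations~\cite{LSSY}, or projections of centered
objects~\cite{BBEKKS}. None of these works gives a resolution limit in terms of
the grid.

The closest work on super-resolution is that of Bendory, Jaffe, Leeb, Sharon
and Singer~\cite{BJLSS}, who found that three moments can ``square the
resolution'' in one-dimensional multi-reference alignment. Their statement is
verified by computer for up to $192$ samples per observation and conjectured in
general. It also needs a prior to remove an ambiguity of their model.

Several ingredients of our proof have precedents. Boundary points are used to
pin down a translation in~\cite{BBE}, and recursive reconstruction from such
points goes back to Fienup's work on phase retrieval~\cite{Fienup}. The idea
of comparing a generic point with an arbitrary point of its fiber, after
showing that both are regular, comes from Connelly's work on global
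rigidity~\cite{Connelly}. The set $E$ in \S\ref{reference} is an additive basis
of the kind used by Rohrbach~\cite{Rohrbach}. The main new ingredient is a way
to exploit several lattice points on one circle, which see the same function at
incommensurable angles.

\section{Problem with known rotations and locations} \label{sec:known}

\subsection{Band-limited functions} \label{bandlimit}
For $\nu\in\ZZ$ let $\lambda_{\nu,q}$ be the $q$-th positive zero of
$J_{|\nu|}$, and let $Q_\nu$ be the number of $q$ with
$\lambda_{\nu,q}\le\lambda$. The space $\cB_\lambda$ consists of the functions
\[
f=\sum_{\nu\in\ZZ}\sum_{q=1}^{Q_\nu}\alpha_{\nu,q}\psi_{\nu,q},
\qquad
\psi_{\nu,q}(re^{i\theta})=J_{|\nu|}(\lambda_{\nu,q}r)e^{i\nu\theta}
\quad(r\le1),
\]
with $\alpha_{-\nu,q}=\overline{\alpha_{\nu,q}}$, extended by zero outside the
disc. We use the following classical facts~\cite[Ch.~XV]{Watson}: the zeros
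$\lambda_{\nu,q}$ increase with $|\nu|$, $\lambda_{\nu,1}>|\nu|$,
$\lambda_{1,q}<\lambda_{0,q+1}$, and $\lambda_{1,q}\sim\pi q$.

\begin{lemma} \label{sturm}
\emph{(a)} A nonzero combination of the functions
$J_{|\nu|}(\lambda_{\nu,q}r)$, $1\le q\le Q$, has at most $Q-1$ zeros in
$(0,1)$. If $\nu=0$, the same holds in $[0,1)$. Consequently, these
combinations take arbitrary values at any $Q$ points of the interval.

\emph{(b)} If $|\nu|\le2\lambda/3$, then
$Q_\nu\ge\lfloor\lambda/(10\pi)\rfloor$.
\end{lemma}

\begin{proof}
See Appendix~\ref{technical}.
\end{proof}

\subsection{The threshold}
Let $P=\{x\in\ZZ^2:|x|<n\}$ be the set of pixels of a copy, and let
$0=\rho_0<\rho_1<\cdots<\rho_L$ be the values of $|x|$ on $P$. We refer to each
$\rho_l$, and to the circle of that radius, as a \emph{circle}. By Landau's
theorem~\cite{Landau}, the number of sums of two squares up to $t$ is
asymptotic to $\kappa t/\sqrt{\log t}$. This gives~\eqref{asym} for
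$\Lambda_n=\lambda_{1,L+1}$, and~\eqref{dimeq} follows from Weyl's law
$\dim\cB_\lambda\sim\lambda^2/4$.

\begin{proposition} \label{known}
For every $n$, the linear map
$f\mapsto(F_\phi(x))_{x\in P,\,\phi\in[0,2\pi)}$ is injective on $\cB_\lambda$
if and only if $\lambda<\Lambda_n$.
\end{proposition}

\begin{proof}
The map records the restriction of $f$ to the circles of radii $\rho_l/n$. If
$\lambda<\lambda_{1,L+1}$, then $Q_\nu\le L$ for $\nu\ne0$ and $Q_0\le L+1$. By
Lemma~\ref{sturm}(a), an angular component of $f$ that vanishes on all these
circles is zero. If $\lambda\ge\lambda_{1,L+1}$, some nonzero real combination
$u$ of $J_1(\lambda_{1,q}r)$, $q\le L+1$, vanishes at
$\rho_1/n,\ldots,\rho_L/n$. Since $u(0)=0$ as well, $u(r)\cos\theta$ is in the
kernel.
\end{proof}

\section{Problem with unknown rotations and locations}

We say that a property holds for \emph{generic} $f\in\cB_\lambda$ if it holds
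outside the zero set of a nonzero polynomial in the coefficients of $f$.

\begin{theorem} \label{main}
There is an absolute constant $n_0$ such that the following holds for all
$n\ge n_0$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] If $\lambda<\Lambda_n$, then for generic $f\in\cB_\lambda$, every
$g\in\cB_\lambda$ with $S_g=S_f$ is a rotation of $f$.
\item[(b)] If $\lambda\ge\Lambda_n$, then every $f\in\cB_\lambda$ lies on a
line of images that produce the same measurement~\eqref{Meq} for all
rotations, locations and noise. At most two of them are rotations of $f$.
\end{enumerate}
\end{theorem}

Part (b) follows from Proposition~\ref{known}, because a line meets a sphere in
at most two points. The proof of (a) occupies the rest of this section. We
first show that triangles inscribed near the boundary of $P$ cannot be
translated, so that some entries of $S_f$ are triple products at known pixels.
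These entries determine a small family of circles locally. We then upgrade
local to global uniqueness near the boundary, and recover the interior one
circle at a time.

\subsection{Invariant features on lattice circles}
Let $\cL_N$ be the space of Laurent polynomials
$\xi(w)=\sum_{|\nu|\le N}\xi[\nu]w^\nu$, and write $\ct{\xi}=\xi[0]$ for the
constant term of any Laurent polynomial. For $s\in\CC^*$ set
$(R_s\xi)(w)=\xi(sw)$, and set $\partial\xi=w\,\xi'(w)$. For $x\ne0$ write
$\hat x=x/|x|$, and put $\hat 0=1$.

A \emph{profile} $f$ assigns to each circle $\rho$ a polynomial
$f_\rho\in\cL_N$, with $f_0$ constant. We put $f_x=R_{\hat x}f_{|x|}$ for
$x\in P$, and $f_x=0$ for lattice points outside $P$. An image
$f\in\cB_\lambda$ defines a profile with $N=\lfloor\lambda\rfloor$ through
$f_x(e^{i\phi})=F_\phi(x)$. Then~\eqref{Seq} reads
\begin{equation} \label{Salg}
S_f[a,b,c]:=S_f(b-a,c-a)=\sum_{t\in\ZZ^2}\ct{f_{a+t}f_{b+t}f_{c+t}} .
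\end{equation}
This formula defines a cubic map $S$ on complex profiles. It is invariant under
$R_s$, acting circle by circle, and under multiplication by cube roots of
unity.

Throughout, let
\[
K=\lfloor2N/3\rfloor,\qquad D=\lceil\sqrt N\,\rceil .
\]
Consider a complex vector space of profiles $X=\bigoplus_{|\nu|\le N}V_\nu$,
where $V_\nu$ consists of profiles of the form $f_\rho=v(\rho)w^\nu$. We call
$X$ \emph{rich} if, for every $|\nu|\le K$, the functions $v$ occurring in
$V_\nu$ take arbitrary values on any set of at most $10D+3$ nonzero circles.
We will prove the following statement, which makes no reference to Bessel
functions.

\begin{theorem} \label{general}
There are absolute constants $c_0>0$ and $n_1$ with the following property.
Let $n\ge n_1$ and $100\le N\le c_0n^2$, and let $X$ be rich. Then there is a
nonempty Zariski open set $\Omega\subset X$ such that, if $f\in\Omega$,
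$g\in X$ and $S_g=S_f$, then $g=\omega R_sf$ for some $s\in\CC^*$ and
$\omega^3=1$.
\end{theorem}

In \S\S\ref{triangles}--\ref{global} we work under the hypotheses of this
theorem. Every requirement that $n$ be large is independent of $N$ and $X$.

\subsection{Triangles near the boundary} \label{triangles}
The \emph{depth} of a point is $d(x)=n-|x|$. The \emph{rim} consists of the
points of $P$, and the circles, of depth at most $1/100$. We say that a point
lies in an arc if its argument does. By the divisor bound, every circle
contains $O(\sqrt n)$ lattice points.

\begin{lemma} \label{rim}
\emph{(a)} For each arc $I$ and each interval $J\subset(0,1/100)$, both of
positive length, there is $c>0$ such that for all large $n$ at least $cn$
lattice points lie in $I$ and have depth in $J$.

\emph{(b)} There is $c_1>0$ such that for all large $n$ the rim circles can be
given colors $0,1,2,3$ so that every closed arc of $5^\circ$ contains at least
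$c_1n$ rim points of each color.
\end{lemma}

\begin{proof}
See Appendix~\ref{technical}.
\end{proof}

We fix such a coloring and set $c_0=(c_1/20)^2$. For $x\in P$, let $I^+(x)$ and
$I^-(x)$ be the arcs $\arg\hat x+[95^\circ,100^\circ]$ and
$\arg\hat x-[95^\circ,100^\circ]$.

\begin{lemma} \label{geometry}
\emph{(a)} Suppose that $a,b,c\in P$ have depth at most $1/20$ and that their
directions cut the unit circle into arcs of at most $170^\circ$. Then
$S_f[a,b,c]=\ct{f_af_bf_c}$.

\emph{(b)} Let $x\in P$, and let $a\in I^+(x)$ and $b\in I^-(x)$ be rim points.
If $t\in\ZZ^2\setminus\{0\}$ and $x+t,a+t,b+t\in P$, then all three of these
points have modulus greater than $|x|$.
\end{lemma}

\begin{proof}
We use the inequality $d(y+t)\le d(y)-t\cdot\hat y$. In (a), a nonzero
$t\in\ZZ^2$ is within $85^\circ$ of one of the three directions, say $\hat a$.
Then $t\cdot\hat a\ge\cos85^\circ>1/20$, so $a+t\notin P$. Only $t=0$
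contributes to~\eqref{Salg}.

In (b), the directions $\hat x,\hat a,\hat b$ also cut the circle into arcs of
at most $170^\circ$. By the argument just given, $d(x)>1/20$, and $t$ is within
$85^\circ$ of $\hat x$. Hence $d(x+t)<d(x)$. Let $90^\circ+\theta_a$ and
$90^\circ+\theta_b$ be the angles that $\hat a$ and $\hat b$ make with
$\hat x$, so that $\theta_a,\theta_b\in[5^\circ,10^\circ]$. Then
\[
\cos\theta_b\,\hat a+\cos\theta_a\,\hat b+\sin(\theta_a+\theta_b)\,\hat x=0 .
\]
Adding the three depth inequalities with these weights gives
\[
\cos\theta_b\,d(a+t)+\cos\theta_a\,d(b+t)
\le\tfrac{2}{100}+d(x)\sin20^\circ<0.75\,d(x).
\]
Both depths on the left are positive and both cosines exceed $0.98$, so both
depths are less than $d(x)$.
\end{proof}

For $k\in\ZZ/8\ZZ$, let $I_k$ be the closed arc of $5^\circ$ centered at
$k\cdot45^\circ$, and let \emph{sector $k$} be the closed arc of $45^\circ$
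with the same center. Lemma~\ref{geometry}(a) gives
\begin{equation} \label{rigid}
S_f[x,b,c]=\ct{f_xf_bf_c}
\quad\text{for rim points $x$ in sector $k$, $b\in I_{k+3}$, $c\in I_{k+5}$.}
\end{equation}
We record two arithmetic facts. First, if $a\ne a'$ are lattice points on one
circle and in one arc of $5^\circ$, then $a/a'$ is not a root of unity, since
the only roots of unity in $\mathbb{Q}(i)$ are $\pm1,\pm i$. Second, $I_k$ is
preserved by the lattice reflection $x\mapsto i^k\bar x$, and its central ray
contains at most one rim point. Hence at most one rim circle has exactly one
lattice point in $I_k$.

\subsection{Reference polynomials} \label{reference}
Let $H=D\lceil N/(2D)\rceil$ and
\[
E=\{e\in\ZZ:\ |e|\le H,\text{ and }D\mid e\text{ or }|e|<D\text{ or }|e|>H-D\}.
\]
Since $N\ge100$, we have $2D\le N/2\le H\le K$. Thus $E\subset[-K,K]$ is the
disjoint union of five arithmetic progressions: the multiples of $D$ and four
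intervals of $D-1$ integers. As $2H/D+1<D+3$, we have $|E|\le5D$.

\begin{lemma} \label{additive}
The sumset $E+E$ contains every integer in $[-N,N]$. Moreover, suppose that
$\chi_0,\chi_1:E\to\CC$ satisfy
\[
\chi_j(e_1)+\chi_{1-j}(e_2)+\chi_{1-j}(e_3)=0,\qquad j=0,1,
\]
whenever $e_1,e_2,e_3\in E$ have sum zero. Then
$\chi_0(e)=\chi_1(e)=e\,\chi_0(1)$.
\end{lemma}

\begin{proof}
Every integer $\nu\in[0,H]$ has the form $jD+e$ with $0\le jD\le H$ and
$0\le e<D$. Then $2H-\nu=(H-jD)+(H-e)$ is also in $E+E$. This proves the first
claim, because $E=-E$ and $2H\ge N$.

The triple $(0,0,0)$ gives $\chi_0(0)=\chi_1(0)=0$. The triples $(0,e,-e)$ show
that both functions are odd, and the triples $(e,-e,0)$ show that they are
equal. Hence $\chi_0(e+e')=\chi_0(e)+\chi_0(e')$ whenever $e,e',e+e'\in E$.
Every element of $E$ greater than $1$ is a sum of two smaller positive elements
of $E$, and induction finishes the proof.
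\end{proof}

We now distribute the monomials $w^e$, $e\in E$, among the circles. Each circle
receives about half as many monomials as it has points in a given arc.

\begin{lemma} \label{tiling}
Let $n$ be large, let $I$ be a closed arc of $5^\circ$, and fix a color. Write
$A_\rho$ for the set of lattice points of the circle $\rho$ in $I$. There is a
set of at most $5D$ rim circles of that color, and a partition of $E$ into sets
$E_\rho$ indexed by these circles, such that:
\begin{enumerate}
\item[(a)] each matrix $(\hat a^{\,e})_{a\in A_\rho,\,e\in E_\rho}$ has full
column rank;
\item[(b)] if $I$ is one of the arcs $I_k$ and $\nu\in\ZZ\setminus E_\rho$, then
$(\hat a^{\,\nu})_{a\in A_\rho}$ is not in the column space of this matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the rim circles of the given color that meet $I$ in a lattice point.
If $I=I_k$, discard the possible circle with $|A_\rho|=1$. Go through these
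circles in any order, and give each the next $\lceil|A_\rho|/2\rceil$ terms of
one of the five progressions, or all its remaining terms if there are fewer.
At most five circles receive a short piece. If the circles ran out first, we
would have
\[
|E|\ge\tfrac12c_1n-O(\sqrt n).
\]
For large $n$ this contradicts $|E|\le5D\le c_1n/4+5$. So we obtain a partition
into nonempty progressions $E_\rho=\{e_0+j\Delta:0\le j<\ell\}$, with
$\Delta\in\{1,D\}$ and $2\ell-2<|A_\rho|$.

The numbers $\hat a^{\,\Delta}$, $a\in A_\rho$, are distinct by the first
arithmetic fact. So the matrix in (a) is a Vandermonde matrix with rescaled
rows, and it has at least as many rows as columns. This proves (a).

For (b), suppose that $\hat a^{\,\nu-e_0}=U(\hat a^{\,\Delta})$ on $A_\rho$,
where $U$ is a polynomial of degree less than $\ell$. Let $\bar U$ have the
conjugate coefficients. The polynomial $v^{\ell-1}(U(v)\bar U(1/v)-1)$ has
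degree at most $2\ell-2$ and vanishes at the $|A_\rho|$ points
$v=\hat a^{\,\Delta}$. Hence $U(v)\bar U(1/v)=1$ identically, and $U$ is a
multiple of a monomial $v^j$ with $j<\ell$. Then $\hat a^{\,\nu-e_0-j\Delta}$
is constant on $A_\rho$. Since $|A_\rho|\ge2$, the first arithmetic fact forces
$\nu=e_0+j\Delta\in E_\rho$.
\end{proof}

The \emph{reference polynomials} attached to this partition are
$h_\rho=\sum_{e\in E_\rho}w^e\in\cL_K$. Since
$h_a=\sum_{e\in E_\rho}\hat a^{\,e}w^e$ for $a\in A_\rho$, part (a) gives
\begin{equation} \label{span}
\operatorname{span}\{h_a:a\in\textstyle\bigcup_\rho A_\rho\}
=\operatorname{span}\{w^e:e\in E\}.
\end{equation}
By Lemma~\ref{additive}, the products of two such spaces span a space
containing $\cL_N$. The pairing $\ct{\xi\eta}$ is nondegenerate on $\cL_N$, so
no nonzero $\xi\in\cL_N$ pairs to zero with all these products.

\subsection{Local recovery from invariant features} \label{local}
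For $j=0,1$, apply Lemma~\ref{tiling} to the arc $I_j$ and the color $j$, and
call the resulting set of circles $Z_j$. The \emph{core} is $Z=Z_0\cup Z_1$; it
has at most $10D$ circles. Let $A_k$ be the set of lattice points in $I_k$ on
the circles of $Z_{k\bmod2}$. Since $A_{k+2}=iA_k$, the conclusions of
Lemma~\ref{tiling} hold in every $I_k$ with the same sets $E_\rho$.

Let $W=\bigoplus_{\rho\in Z}\cL_N$, and let $\Pi:X\to W$ be restriction to the
core. For $h\in W$, let $T(h)$ be the list of all numbers $\ct{h_ah_bh_c}$ with
$(a,b,c)\in A_k\times A_{k+3}\times A_{k+5}$ and $k\in\ZZ/8\ZZ$.
By~\eqref{rigid}, $T(\Pi f)$ is a list of entries of $S_f$.

\begin{lemma} \label{core}
If $h\in W$ consists of the reference polynomials, then
$\ker dT_h=\CC\,\partial h$.
\end{lemma}

\begin{proof}
Invariance under $R_s$ gives $\partial h\in\ker dT_h$. Conversely, let
$\delta\in W$ satisfy
\begin{equation} \label{linear}
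\ct{\delta_ah_bh_c}+\ct{h_a\delta_bh_c}+\ct{h_ah_b\delta_c}=0
\end{equation}
on each $A_k\times A_{k+3}\times A_{k+5}$. Fix $k\in\{0,1\}$ and $\rho\in Z_k$.
Let $(\beta_a)_{a\in A_\rho}$ be any vector with
$\sum_a\beta_a\hat a^{\,e}=0$ for all $e\in E_\rho$, that is, with
$\sum_a\beta_ah_a=0$. Summing~\eqref{linear} against $\beta$ removes the last
two terms. Thus $\sum_a\beta_a\delta_a\in\cL_N$ pairs to zero with all products
$h_bh_c$, and so it vanishes. In terms of coefficients,
\[
\delta_\rho[\nu]\sum_a\beta_a\hat a^{\,\nu}=0\qquad\text{for all }\nu .
\]
By Lemma~\ref{tiling}(b), $\delta_\rho[\nu]=0$ unless $\nu\in E_\rho$.

We may therefore write $\delta_\rho=\sum_{e\in E_\rho}\chi_j(e)w^e$ for
$\rho\in Z_j$, which defines $\chi_0,\chi_1:E\to\CC$. By Lemma~\ref{tiling}(a),
the span of the pairs $(h_a,\delta_a)$, $a\in A_k$, contains
$(w^e,\chi_{k\bmod2}(e)w^e)$ for every $e\in E$. Equation~\eqref{linear} is
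trilinear in such pairs, so $\chi_0,\chi_1$ satisfy the hypothesis of
Lemma~\ref{additive}. Hence $\delta=\chi_0(1)\,\partial h$.
\end{proof}

Call $f\in X$ \emph{regular} if it satisfies the following conditions.
\begin{enumerate}
\item[(R1)] The rank of $dT$ at $\Pi f$ is at least $\dim W-1$.
\item[(R2)] For each $k$, the map
$\Gamma_k^f\xi=(\ct{\xi f_bf_c})_{b\in A_{k+3},\,c\in A_{k+5}}$ is injective on
$\cL_N$.
\item[(R3)] For each $x\in P$, the map $\xi\mapsto(\ct{\xi f_af_b})_{a,b}$ is
injective on $\cL_N$. Here $a$ runs over the rim points of color $2$ in
$I^+(x)$, and $b$ over those of color $3$ in $I^-(x)$.
\end{enumerate}
These are finitely many Zariski open conditions, invariant under $R_s$. Each
holds somewhere in $X$, because richness lets us prescribe polynomials from
$\cL_K$ on any $10D$ nonzero circles. For (R1) and (R2), prescribe the
reference polynomials on the core, and use Lemma~\ref{core} and~\eqref{span}.
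For (R3) at a given $x$, prescribe those attached to $I^+(x)$ with color $2$
and to $I^-(x)$ with color $3$. Hence the regular profiles form a nonempty
Zariski open set $X^\circ$. Note that (R2) implies $\partial\Pi f\ne0$, so at a
regular $f$ the kernel of $dT$ is exactly $\CC\,\partial\Pi f$.

\begin{lemma} \label{peel}
Let $f$ be regular.

\emph{(a)} If $g\in X$ satisfies $S_g=S_f$, and $g_\rho=f_\rho$ on all rim
circles of colors $2$ and $3$, then $g=f$.

\emph{(b)} The kernel of $dS_f$ on $X$ is the line $\CC\,\partial f$.
\end{lemma}

\begin{proof}
(a) Otherwise, choose $x\in P$ of largest modulus with $g_x\ne f_x$, and let
$a,b$ be as in (R3). By Lemma~\ref{geometry}(b), the terms with $t\ne0$ in
$S_g[x,a,b]$ and $S_f[x,a,b]$ agree. The terms with $t=0$ then give
$\ct{(g_x-f_x)f_af_b}=0$, contradicting (R3).

(b) Let $dS_f(\delta)=0$. By (R1), after subtracting a multiple of $\partial f$
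we may assume that $\Pi\delta=0$. For a rim point $x$ in sector $k$,
equation~\eqref{rigid} gives $\Gamma^f_k\delta_x=0$. So $\delta$ vanishes on
the rim, by (R2). If $\delta\ne0$, choose $x$ of largest modulus with
$\delta_x\ne0$. As in (a), we get $\ct{\delta_xf_af_b}=0$ for all $a,b$ in
(R3), a contradiction.
\end{proof}

\subsection{Global recovery from invariant features} \label{global}
The next lemma says that a second solution can be deformed along with the
first, while the core of each stays fixed.

\begin{lemma} \label{transport}
There is a nonempty Zariski open set $\Omega\subset X$ with the following
property. If $f\in\Omega$, $g\in X$ and $S_g=S_f$, then $f$ and $g$ are regular.
Moreover, for every sufficiently small $\delta\in\ker\Pi$ there is
$\delta'\in\ker\Pi$ with $S_{g+\delta'}=S_{f+\delta}$.
\end{lemma}

\begin{proof}
Let $Y$ be the Zariski closure of $S(X)$. By Lemma~\ref{peel}(b),
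$\dim Y=\dim X-1$. Let $C$ be an irreducible component of
$X\setminus X^\circ$. It is invariant under the connected group $\{R_s\}$. If
$C\subset V_0$, then $\dim C\le\dim X-2$, since $V_{\pm1}\ne0$. Otherwise a
general point of $C$ has a one-dimensional orbit, on which $S$ is constant. In
both cases $S(C)$ has dimension at most $\dim X-2$. Remove from $Y$ its
singular locus and the closure of $S(X\setminus X^\circ)$, and let $\Omega$ be
the preimage of what remains. This set is open and nonempty.

Let $f\in\Omega$ and $S_g=S_f$. Then $f$ and $g$ are regular, and $Y$ is smooth
at $S_g$. Since $dS_g$ has rank $\dim Y$, the map $S:X\to Y$ is a submersion at
$g$. So for small $\delta$ there is $g'$ close to $g$ with
$S_{g'}=S_{f+\delta}$. If $\Pi\delta=0$, then
\[
T(\Pi g')=T(\Pi f)=T(\Pi g).
\]
By (R1), the fiber of $T$ near $\Pi g$ lies in a smooth complex curve. It also
contains the curve $s\mapsto R_s\Pi g$, whose velocity at $s=1$ is nonzero.
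These curves therefore coincide near $\Pi g$, and $\Pi g'=R_s\Pi g$ for some
$s$. Take $\delta'=R_{1/s}g'-g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Let $f\in\Omega$ and $S_g=S_f$. Call a rim point \emph{free} if its circle is
not in the core; all points of colors $2$ and $3$ are free. We consider small
$\delta\in\ker\Pi$ with every $\delta_\rho$ in $\cL_K$, and let $\delta'$ be
given by Lemma~\ref{transport}. By richness, the values of $\delta$ at any
three free points on distinct circles can be arbitrary small elements of
$\cL_K$.

\emph{Step 1: $\delta'$ depends linearly on $\delta$, pixel by pixel.}
Let $x$ be a free point in sector $k$. Since $\delta$ and $\delta'$ vanish on
the core, \eqref{rigid} gives
\[
\Gamma^f_kf_x=\Gamma^g_kg_x,\qquad
\Gamma^f_k(f_x+\delta_x)=\Gamma^g_k(g_x+\delta'_x).
\]
Thus $\Gamma^f_k\delta_x=\Gamma^g_k\delta'_x$. It follows that
$\Gamma_k^f(\cL_K)$ lies in the image of the injective map $\Gamma_k^g$. The
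linear map $\Phi_k=(\Gamma_k^g)^{-1}\Gamma_k^f:\cL_K\to\cL_N$ satisfies
\begin{equation} \label{Phi}
\delta'_x=\Phi_k\delta_x\qquad\text{for every free point $x$ in sector $k$.}
\end{equation}

\emph{Step 2: $\Phi_k$ is diagonal.}
By the second arithmetic fact, some circle of color $2$ has two lattice points
$x\ne x'$ in $I_k$. Put $u=x'/x$. Then $\delta_{x'}=R_u\delta_x$ and
$\delta'_{x'}=R_u\delta'_x$, so~\eqref{Phi} gives $\Phi_kR_u=R_u\Phi_k$. Since
$u$ is not a root of unity, the eigenvalues $u^\nu$ of $R_u$ are distinct.
Hence
\[
\Phi_kw^\nu=\mu_k(\nu)w^\nu,\qquad|\nu|\le K,
\]
for some scalars $\mu_k(\nu)$. Comparing $x$ with $ix$ in the same way gives
$\Phi_{k+2}R_i=R_i\Phi_k$, so $\mu_{k+2}=\mu_k$.

\emph{Step 3: $\Phi_k$ is a symmetry of $S$.}
Let $x$ be any free point, say in sector $k$. Choose free points $y\in I_{k+3}$
and $z\in I_{k+5}$ so that $x,y,z$ lie on distinct circles. By~\eqref{rigid}
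and~\eqref{Phi},
\begin{multline} \label{identity}
\ct{(f_x+\xi)(f_y+\eta)(f_z+\zeta)}\\
=\ct{(g_x+\Phi_k\xi)(g_y+\Phi_{k+3}\eta)(g_z+\Phi_{k+5}\zeta)}
\end{multline}
for all small $\xi,\eta,\zeta\in\cL_K$. Both sides are polynomials, so this
holds identically. The trilinear terms give
\[
\mu_j(\nu_1)\mu_{1-j}(\nu_2)\mu_{1-j}(\nu_3)=1,\qquad j=0,1,
\]
whenever $\nu_1+\nu_2+\nu_3=0$ and all $|\nu_l|\le K$. The triple $(0,0,0)$
shows that $\mu_0(0)=\mu_1(0)=\omega$ with $\omega^3=1$. Comparing
$(\nu,-\nu,0)$ with $(0,\nu,-\nu)$ shows that $\mu_0=\mu_1$; call this function
$\mu$. Comparing $(\nu,1,-\nu-1)$ with $(\nu+1,0,-\nu-1)$ gives
$\mu(\nu)\mu(1)=\omega\mu(\nu+1)$ for $-K\le\nu<K$. Therefore
$\mu(\nu)=\omega s^\nu$, where $s=\mu(1)/\omega\ne0$.

\emph{Step 4: conclusion.}
The terms of~\eqref{identity} that are bilinear in $\eta,\zeta$ and do not
involve $\xi$ now give
\[
\ct{f_xw^{\nu_2+\nu_3}}=\omega^2s^{\nu_2+\nu_3}\ct{g_xw^{\nu_2+\nu_3}},
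\qquad|\nu_2|,|\nu_3|\le K .
\]
Since $2K\ge N$, this says that $g_x=\omega R_sf_x$, for every free point $x$.
Thus $\omega^{-1}R_{1/s}g$ has the same autocorrelation as $f$ and agrees with
it on the circles of colors $2$ and $3$. By Lemma~\ref{peel}(a), it equals $f$.
\end{proof}

\subsection{Using the band-limited assumption}
Fix an absolute constant $\lambda_0\ge100$ such that
$\lfloor\lambda/(10\pi)\rfloor\ge10\lceil\sqrt\lambda\,\rceil+3$ for all
$\lambda\ge\lambda_0$. Smaller band-limits are handled by the following lemma.

\begin{lemma} \label{small}
For all large $n$ and every $k$, the functions $x\mapsto\psi_{\nu,q}(x/n)$ with
$\lambda_{\nu,q}\le\lambda_0$ are linearly independent on the rim points in
$I_k$.
\end{lemma}

\begin{proof}
See Appendix~\ref{technical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
By~\eqref{asym}, we can choose $n_0\ge n_1$ such that $\Lambda_n\le c_0n^2$ and
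Lemma~\ref{small} holds for all $n\ge n_0$.

Suppose first that $\lambda_0\le\lambda<\Lambda_n$, and let
$N=\lfloor\lambda\rfloor$. By Proposition~\ref{known}, we may identify the
complexification of $\cB_\lambda$ with a space $X$ of profiles. This space is
rich, by Lemma~\ref{sturm}, so Theorem~\ref{general} applies. A nonzero
polynomial on $X$ cannot vanish identically on the real form $\cB_\lambda$.
Hence a generic $f\in\cB_\lambda$ lies in $\Omega$ and has
$\alpha_{0,1}\alpha_{1,1}\ne0$. If $g\in\cB_\lambda$ and $S_g=S_f$, then $g$
has coefficients $\omega s^\nu\alpha_{\nu,q}$. Since $g$ is real, the frequency
$0$ gives $\omega=1$, and then the frequencies $\pm1$ give $|s|=1$. So $g$ is a
rotation of $f$.

Now let $\lambda<\lambda_0$; we may assume $\cB_\lambda\ne0$. For rim points
$a\in I_0$, $b\in I_3$, $c\in I_5$, equation~\eqref{rigid} reads
\[
S_f[a,b,c]=\sum_{\nu_1+\nu_2+\nu_3=0}\ \sum_{q_1,q_2,q_3}
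\alpha_{\nu_1,q_1}\alpha_{\nu_2,q_2}\alpha_{\nu_3,q_3}\,
\psi_{\nu_1,q_1}(\tfrac an)\psi_{\nu_2,q_2}(\tfrac bn)\psi_{\nu_3,q_3}(\tfrac cn).
\]
By Lemma~\ref{small}, $S_f$ determines each triple product of coefficients in
this sum. We finish by frequency marching, as in~\cite{BBMZS}, assuming that
all the $\alpha_{\nu,1}$ present are nonzero. The real number $\alpha_{0,1}$ is
determined by its cube, and $\alpha_{0,q}$ by $\alpha_{0,q}\alpha_{0,1}^2$. If
$Q_1\ge1$, then $\alpha_{0,1}\alpha_{1,1}\alpha_{-1,1}$ determines
$|\alpha_{1,1}|$, and a rotation makes $\alpha_{1,1}$ positive. Finally,
$\alpha_{\nu,q}\alpha_{-1,1}\alpha_{1-\nu,1}$ determines $\alpha_{\nu,q}$ for
$\nu=1,2,\ldots$ in turn.
\end{proof}

\begin{remark}[Genericity]
Some hypothesis on $f$ is needed in Theorem~\ref{main}(a). For example, $S_f=0$
whenever $f$ contains only odd angular frequencies.
\end{remark}

\begin{remark}[Binning]
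The algorithm of~\cite{BLMRS} sums the Fourier transform of $S_f$ over bins
indexed by two lengths and an angle. With $O(n)$ bins per variable, this leaves
$O(n^3)$ numbers. By a dimension count, such data cannot determine a generic
image once $\lambda$ exceeds a constant multiple of $n^{3/2}$. The broken
rotational symmetry of $S_f$ is thus needed to reach $\Lambda_n$.
\end{remark}

\section{Estimation from measurement}

We now return to~\eqref{Meq}. Let $\|\cdot\|$ be the $L^2$ norm on the disc,
and let $\dist(g,f)$ be the distance from $g$ to the set of rotations of $f$.

\begin{corollary} \label{estimate}
Let $n\ge n_0$ and $\lambda<\Lambda_n$, and suppose that $p$, $\sigma$ and a
bound $B\ge\|f\|$ are known. There is an estimator $\tilde f$, depending on $M$
only through its debiased third-order autocorrelation, such that for generic
$f\in\cB_\lambda$
\[
\mathbb{E}\,\dist(\tilde f,f)^2\le C\,\frac{1+\sigma^6}{m^2}.
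\]
The constant $C$ depends on $f,n,\lambda,\gamma,B$, but not on $m$, $\sigma$ or
the locations. If $\lambda\ge\Lambda_n$, no estimator is consistent for almost
every $f\in\cB_\lambda$, even when $\sigma=0$.
\end{corollary}

\begin{proof}
The function $S_f(y,z)$ vanishes unless $|y|,|z|<2n$. In this range, define
\begin{multline*}
\tilde S(y,z)=\frac1p\sum_x\Big(M(x)M(x+y)M(x+z)\\
-\sigma^2\big(1_{y=0}M(x+z)+1_{z=0}M(x+y)+1_{y=z}M(x)\big)\Big),
\end{multline*}
summing over those $x$ for which all three pixels are in the measurement. Given
the rotations, the mean of a summand is the product of the three noiseless
values. By the separation condition, this product vanishes unless the three
pixels belong to one copy. Hence $\mathbb{E}\tilde S=S_f$. Each summand has
variance $O(1+\sigma^6)$ and is independent of all but $O(1)$ others. Since
$p=\gamma m^2/n^2$, we get
$\mathbb{E}|\tilde S-S_f|^2=O((1+\sigma^6)/m^2)$, where $|\cdot|$ is the
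Euclidean norm. Let $\tilde f$ minimize $|S_g-\tilde S|$ over $g\in\cB_\lambda$
with $\|g\|\le B$. Then $|S_{\tilde f}-S_f|\le2|\tilde S-S_f|$.

It remains to show that $|S_g-S_f|\ge c\,\dist(g,f)$ on this ball, for some
$c>0$. For generic $f$, the rank of $dS$ is constant near $f$. So $\ker dS_f$
is the tangent space of the fiber through $f$, which is the rotation orbit by
Theorem~\ref{main}(a). If $g$ is near the orbit, rotate it so that
$\|g-f\|=\dist(g,f)$. Then $g-f$ is orthogonal to $\ker dS_f$, and the bound
follows from Taylor's theorem. Away from the orbit it follows from compactness
and Theorem~\ref{main}(a).

For $\lambda\ge\Lambda_n$, the lines in Theorem~\ref{main}(b) can be taken
parallel. The law of $M$ is constant on each line, so an estimator is
consistent at no more than two of its points. The last claim follows from
Fubini's theorem.
\end{proof}

The exponent of $\sigma$ agrees with the lower bound and the conjecture
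of~\cite{BKB}.

\section{Discussion}

For large $n$, the resolution limit of the model~\eqref{Meq} is set by the
number of circles that the pixels sweep out under rotation. Neither the unknown
rotations and locations nor the restriction to third-order statistics lowers
it. Theorem~\ref{general} also applies to other steerable bases with the same
interpolation property, and to unconstrained profiles of angular degree between
$100$ and $c_0n^2$.

The result has three limitations. First, $\Lambda_n/n^2$ decays only like
$(\log n)^{-1/2}$, so the value of $n_0$ given by the proof is enormous. We do
not know whether Theorem~\ref{main} holds at practical image sizes. Second, we
have no bound on the constant in Corollary~\ref{estimate}, and we expect it to
grow quickly beyond the Nyquist band-limit, since the circles near the origin
are far apart. Third, although Lemma~\ref{peel} recovers the interior from the
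rim by linear algebra, our argument on the rim is not constructive. An
efficient algorithm for that step, and the corresponding threshold for volumes
on a cubic grid, remain open.

\appendix
\section{Technical lemmas} \label{technical}

\subsection*{Proof of Lemma \ref{sturm}}
Part (a) is Sturm's theorem on sums of eigenfunctions. Because the endpoint
$r=0$ is singular, we include Liouville's argument; see~\cite{BH}. Write
$u_q(r)=J_{|\nu|}(\lambda_{\nu,q}r)$. It suffices to treat a real combination
$u=\sum_{q\le Q}\beta_qu_q$ with $\beta_Q\ne0$ and $Q\ge2$. Each quotient
$u_q/u_1$ is smooth on $[0,1]$, is nonzero at both endpoints, and has $q-1$
zeros, all simple. Put
\[
\mathcal{D}u=\sum_q\beta_q(\lambda_{\nu,q}^2-\lambda_{\nu,1}^2)u_q,
\qquad G=ru_1^2\,(u/u_1)' .
\]
Bessel's equation gives $G'=-ru_1\,\mathcal{D}u$, and $G(0)=G(1)=0$. Suppose
that $u$ has $k\ge1$ zeros in the stated interval. Then so does $u/u_1$. By
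Rolle's theorem, $G$ has at least $k-1$ zeros in $(0,1)$, and hence
$\mathcal{D}u$ has at least $k$. The same is then true of every
$\mathcal{D}^ju$. After normalization, $\mathcal{D}^ju/u_1$ converges to
$u_Q/u_1$ in $C^1[0,1]$, so it has exactly $Q-1$ zeros for large $j$. Thus
$k\le Q-1$.

For (b), the function $y=\sqrt t\,J_{|\nu|}(t)$ solves
$y''+(1-(\nu^2-\frac14)/t^2)y=0$. On $[5\lambda/6,\lambda]$ the coefficient of
$y$ exceeds $9/25$. By Sturm's comparison theorem, every open subinterval of
length $5\pi/3$ contains a zero.

\subsection*{Proof of Lemma \ref{rim}}
For (a), after shrinking $I$ and using the symmetry of the lattice, we may
assume that $I\subset(45^\circ,135^\circ)$. For an integer $k$ with
$|k|\le0.8n$, let $\tau_k$ be the fractional part of $\sqrt{n^2-k^2}$, and let
$x=(k,\lfloor\sqrt{n^2-k^2}\rfloor)$. Then
\[
d(x)=\tau_k\sqrt{1-k^2/n^2}+O(1/n),\qquad \arg x=\arccos(k/n)+O(1/n).
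\]
Choose $\theta_0$ in the interior of $I$, and $\tau\in(0,1)$ with
$\tau\sin\theta_0$ in the interior of $J$. For large $n$, the point $x$ is as
required whenever $k/n$ and $\tau_k$ lie in small fixed intervals around
$\cos\theta_0$ and $\tau$.

Van der Corput's second derivative test~\cite[Theorem~2.2]{GK} states that if
$|\varphi''|\asymp\beta$ on an interval of length $\ell\ge1$, then the sum of
$e^{2\pi i\varphi(k)}$ over its integers is $O(\ell\beta^{1/2}+\beta^{-1/2})$.
For $\varphi(k)=j\sqrt{n^2-k^2}$, with $j\ne0$ a fixed integer, this is
$O_j(\sqrt n)$. By Weyl's criterion, the $\tau_k$ become equidistributed as
$k/n$ runs over the chosen interval and $n\to\infty$. This proves (a).

For (b), divide the circle into $144$ arcs of $2.5^\circ$. Every closed arc of
$5^\circ$ contains one of them. By (a), each has $\ell\ge cn$ rim points, for
an absolute $c>0$. Color the rim circles independently and uniformly. The
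number of points of a given color in a given arc has mean $\ell/4$ and variance
$O(\ell\sqrt n)$. By Chebyshev's inequality, it is below $\ell/8$ with
probability $O(n^{-1/2})$. A union bound over arcs and colors finishes the
proof.

\subsection*{Proof of Lemma \ref{small}}
For each $\nu$, the radial factors span a fixed finite-dimensional space of
analytic functions. It has a basis
\[
u_{\nu,j}(r)=(1-r)^j+O\big((1-r)^{j+1}\big),
\]
where $j$ runs over a finite set of distinct nonnegative integers. At a rim
point $x$,
\[
n^ju_{\nu,j}(|x|/n)\,\hat x^{\,\nu}=d(x)^je^{i\nu\arg x}+O(1/n).
\]
The functions $t^je^{i\nu\theta}$ are linearly independent on
$(0,1/100)\times I_k$. So their evaluation matrix at suitable interior points
$(t,\theta)$ is square and nonsingular, and it remains nonsingular under small
perturbations. By Lemma~\ref{rim}(a), for large $n$ there are rim points whose
depths and arguments are as close to these points as we wish. The lemma
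follows.

\end{document}
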